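# Witnesses, antiwitnesses and one identity: a short proof that a few logs suffice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Witness-Antiwitness Method (WAM) of Erdős, Steel, Székely and Warnow reconstructs a binary evolutionary tree from the sequences at its $n$ leaves. Their main theorem concerns the Neyman 2-state model with mutation probabilities in $[f,g]$, where $f>0$ and $g$ is bounded away from $1/2$. It says that WAM, with either of its two search strategies, succeeds with high probability from $O(f^{-2}(1-2g)^{-4\,depth}\log n)$ sites. We give a short, self-contained proof, for the same algorithm and with the same exponent. The difficult step is to produce antiwitnesses. We obtain them from an exchange rule that follows in one line from the four-point identity. Probability enters only through Hoeffding's inequality for pairs of leaves. The argument also gives the corresponding sequence length bound for the general Markov model, under the original restrictions on determinants and state probabilities.

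## 1 Introduction

Short sequences give reliable estimates of the evolutionary distance between closely related species, and unreliable estimates between distant ones. A reconstruction method that uses only small distances therefore needs sequences whose length is governed by the *depth* of the tree, which can be far smaller than its diameter.

Erdős, Steel, Székely and Warnow made this precise in [5, 6]. Consider a binary tree $T$ with $n$ leaves under the Neyman 2-state model, with mutation probabilities in $[f,g]$, where $f=f(n)>0$ and $\limsup g(n)<1/2$. They showed:

1. The Witness-Antiwitness Method (WAM), with sequential or sparse-high search, returns $T$ with probability $1-o(1)$ from sequences of length
$$k>\frac{C\log n}{(1-\sqrt{1-2f})^2\,(1-2g)^{4\,depth(T)}},\tag{1}$$
where the constant $C$ depends only on the bound for $g$ [6, Theorem 11].

2. The depth is always $O(\log n)$, and is $O(\log\log n)$ for almost all trees [5]. For fixed $f$ and $g$, the bound (1) is thus always polynomial and usually polylogarithmic.

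The first statement is the main theorem of [6], and is the subject of this paper. WAM joins two subtrees when some quartet speaks for the join (a witness) and none speaks against it (an antiwitness). The difficulty is to show that a misleading witness always comes with an antiwitness that passes the *same* distance threshold. The proof in [6] locates the metric midpoint of a path and bounds five distances around it. It then moves the construction and repeats the estimates when the midpoint falls inside one of the two subtrees. This is done conditionally on three events, and it relies on two theorems from [5].

Fast convergence has since been proved for several other algorithms. These use disk-covering [9], insertion of one leaf at a time [2, 7, 14], or the extension of local trees and bipartitions to global ones [3, 12]. Some of them do more than WAM, for example by recovering forests or tolerating very short edges. They do not give the theorem about WAM, for which the proof in [6] is the only earlier one we know. Nor is the exponent in (1) automatic. It corresponds to using paths of about $2\,depth(T)$ edges, whereas [3, Corollary 1], for instance, asks for accurate distances over about $4\,depth(T)$ edges in a balanced tree with equal edge lengths.

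In this paper we replace the midpoint construction by the identity
$$\theta_{av}\,\theta_{ub}=\theta_{ab}\,\theta_{uv}.$$
It holds for the correlations $\theta$ between leaves whenever an edge separates $a,u$ from $v,b$. If $a,b$ pass the threshold and $u,v$ pass it comfortably, then $a,v$ or $u,b$ must pass it too. With this *exchange rule*, an antiwitness is found by taking a least index along a path, and no further distance is estimated. The two theorems imported from [5] are replaced by one inequality and a short argument with medians. The only result we quote without proof is Hoeffding's inequality.

Several ingredients are not ours. The algorithm, the notion of a $T$-forcing set, and the use of representative leaves in an antiwitness come from [6]. The identity is the equality in the four-point condition [1]. The exchange rule is a noise-tolerant relative of the fact, used in [9], that threshold graphs of tree metrics are chordal. Separating a deterministic theorem from the sampling estimate follows [10, 12]. Our contribution is the exchange argument for antiwitnesses and the short complete proof built around it.

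Section 2 contains definitions. Section 3 treats the tree construction procedure inside WAM. Section 4 describes WAM and gives the exchange argument. Section 5 deduces the main theorem, Section 6 treats the general Markov model, and Section 7 is a summary.

## 2 Definitions

**Notation:** We write $[n]=\{1,\dots,n\}$ and assume $n\ge4$. Logarithms are natural.

**(I) Trees.** A *binary tree on $[n]$* is an unrooted tree with leaf set $[n]$ whose internal vertices have degree three. It has $2n-2$ vertices. An edge is *internal* if neither end is a leaf. $L(u,v)$ is the number of edges on the path from $u$ to $v$. The *median* of three leaves is the vertex common to the three paths between them.

**(II) Splits.** A *split* $ab|cd$ divides four distinct leaves into two pairs. It is *valid* in $T$ if some edge separates $a,b$ from $c,d$. The edges that do so are internal, and form its *central path*. Any four leaves have exactly one valid split, and $Q(T)$ is the set of all valid splits.

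**(III) Representatives and depth.** Deleting an edge leaves two *edi-subtrees*, each rooted at an end of that edge. The three components of $T-v$, for an internal vertex $v$, are edi-subtrees called the *branches* at $v$. Two edi-subtrees are *siblings* if they are different branches at the same vertex.

The *representative* of an edi-subtree is its leaf nearest to the root, with ties broken by least label. The number $depth(T)$ is the largest distance from root to representative among edi-subtrees cut off by internal edges. Every branch is such a subtree or a single leaf, so its representative is within $depth(T)$ edges of its root.

An internal edge is surrounded by four branches. The valid split of their representatives is the *representative split* of the edge, and $R_T$ is the set of these splits. Two leaves of a representative split are at most $2\,depth(T)+3$ edges apart.

**(IV) The Neyman model.** A *site* assigns a state $\pm1$ to every vertex. The state of one fixed leaf is uniform, and the state changes across each edge $e$ independently with probability $p(e)\in(0,1/2)$. The data are the leaf states at $k$ independent sites. If leaves $i,j$ differ at a proportion $h^{ij}$ of the sites, their *empirical correlation* is $\hat\theta_{ij}=1-2h^{ij}$.

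The corrected distance used in [6] is $-\frac12\log\hat\theta_{ij}$, taken to be infinite when $\hat\theta_{ij}\le0$. We work with $\hat\theta$ itself, so small sums of distances become large products.

## 3 The Witness-Antiwitness Tree Construction (WATC)

### 3.1 The procedure

Let $s,s'$ be trees with disjoint leaf sets. Let $a\in s$ and $b\in s'$ be leaves, and let $u,v$ be leaves outside both trees. Then $ab|uv$ is a *witness* for $s,s'$, and $au|vb$ is an *antiwitness*.

WATC takes a set $Q$ of splits. It maintains rooted trees, which we call *pieces*, whose leaf sets partition $[n]$. A split is *active* if its leaves lie in four different pieces. Two pieces form a *candidate pair* if $Q$ contains an active witness for them and no active antiwitness.

> **Stage I.** Begin with $n$ single leaves. While there are more than four pieces, choose any candidate pair and join it under a new root. When four remain, check that there are exactly two candidate pairs and that they are disjoint. Join each pair, and connect the two new roots to form a tree $T'$. If any of this is impossible, return *Fail*.
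>
> **Stage II.** Return $T'$ if $R_{T'}\subseteq Q\subseteq Q(T')$, and *Fail* otherwise.

**Definition 1:** $Q$ is *$T$-forcing* if $R_T\subseteq Q\subseteq Q(T)$, and any two disjoint non-sibling edi-subtrees that have a witness in $Q$ also have an antiwitness in $Q$.

### 3.2 Correctness of WATC

The first lemma is [6, Theorem 7], and we use essentially the same induction.

**Lemma 1** *If $Q$ is $T$-forcing, then WATC returns $T$.*

**Proof.** Suppose that there are at least four pieces and that they are disjoint edi-subtrees of $T$, as is true initially. Contracting each piece gives a binary tree $T^*$ whose leaves are the pieces. We show that the candidate pairs are exactly the sibling pairs.

If $s,s'$ are siblings, the third edge at their common vertex is internal in $T^*$. Its representative split is therefore an active witness. This edge separates $s\cup s'$ from all other leaves, so no antiwitness is valid.

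If $s,s'$ are not siblings but have a witness, then they have an antiwitness $au|vb$ in $Q$. It is active, because $ab|uv$ would be the valid split if $u,v$ lay in one piece.

The tree $T^*$ always has two leaves with a common neighbor. When it has four leaves there are exactly two such pairs, and they are disjoint. By induction Stage I builds $T$, and Stage II accepts it. □

The second lemma is due to [5]; see [11] for related sets of splits. We prove it by describing vertices as medians, as in the theory of triplet covers [4].

**Lemma 2** *If $T,T'$ are binary trees on $[n]$ and $R_T\subseteq Q(T')$, then $T=T'$.*

**Proof.** Let $\varphi$ fix the leaves, and send each internal vertex $v$ of $T$ to the median in $T'$ of the representatives of the three branches at $v$. Let $w$ be a neighbor of $v$, lying in the branch with representative $c$. We claim that $\varphi(w)$ differs from $\varphi(v)$ and lies on the path from $\varphi(v)$ to $c$.

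This is clear if $w$ is a leaf. Otherwise, note that the representative of a subtree also represents one of the two subtrees just below its root. So the representative split of $vw$ can be written $ab|cd$, where $a,b,c$ are the representatives at $v$ and $a,c,d$ are those at $w$. This split is valid in $T'$, and its central path there runs from $\varphi(v)$ towards $c$ and ends at $\varphi(w)$. This proves the claim.

Thus the three edges at $v$ map to paths that leave $\varphi(v)$ by three different edges. A path in $T$ therefore maps to a walk in $T'$ that is at least as long and never backtracks, and such a walk is a path. So $\varphi$ does not decrease distances. It is then injective, hence bijective, and $\varphi^{-1}$ maps edges to edges. The trees have equally many edges, so $\varphi$ is an isomorphism. □

## 4 The Witness-Antiwitness Method (WAM)

### 4.1 The two searches

The input is a symmetric array $\hat\theta$. For a threshold $t>0$, consider the sets of four leaves in which all six pairs satisfy $\hat\theta_{ij}\ge t$. On each such set, the *Four-Point Method* selects the split $ab|cd$ with the largest product $\hat\theta_{ab}\hat\theta_{cd}$, or nothing if the maximum is tied. Let $Q_t$ be the set of selected splits. These sets grow as $t$ decreases.

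WAM runs WATC on $Q_t$ for a list of thresholds. It outputs the first tree returned, or *Fail* if there is none. There are two choices of list.

- *Sequential search* takes the positive values $\hat\theta_{ij}$ in decreasing order.
- *Sparse-high search* takes $t=\frac12,\frac14,\frac18,\dots$, and ends once it has tried a threshold below all positive $\hat\theta_{ij}$.

These are the searches of [6, Section 5.2], whose parameters are $w=-\frac12\log t$ and $\tau=t/4$. Using the strict inequality $\hat\theta_{ij}>t$ in the sparse-high search affects nothing below.

**Lemma 3** *If $Q_t$ is $T$-forcing for some $t\in\{\frac12,\frac14,\dots\}$, then both searches return $T$.*

**Proof.** Suppose WATC returns a tree $T'$ at some threshold $t'$, so that $R_{T'}\subseteq Q_{t'}\subseteq Q(T')$. One of $Q_t,Q_{t'}$ contains the other, so $R_{T'}\subseteq Q(T)$ or $R_T\subseteq Q(T')$. By Lemma 2, $T'=T$.

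The set $Q_t$ is nonempty, and it changes only when the threshold crosses a positive value $\hat\theta_{ij}$. Hence each list contains a threshold that gives this same set. WATC succeeds there by Lemma 1. □

### 4.2 The exchange argument

**Theorem 1** *Give the edges of a binary tree $T$ positive weights $\theta(e)$, and let $\theta_{ij}$ be the product of the weights on the path between distinct leaves $i,j$. Let $0<f<1/2$ and $0<\lambda\le1$, and suppose that*

(a) *$\theta(e)\le1-2f$ for every internal edge $e$;*

(b) *$\theta_{ij}\ge\lambda$ whenever $L(i,j)\le2\,depth(T)+4$;*

(c) *$|\hat\theta_{ij}-\theta_{ij}|\le f\lambda/10$ for all $i\ne j$.*

*Then WAM, with either search, returns $T$ from $\hat\theta$.*

**Proof.** Let $t$ be a power of $1/2$ in $[\lambda/10,\lambda/5]$. By Lemma 3, it is enough to show that $Q_t$ is $T$-forcing. Call $i,j$ *close*, written $i\sim j$, if $\hat\theta_{ij}\ge t$. The errors in (c) are at most $ft<t/2$, so
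$$i\sim j\ \Longrightarrow\ \theta_{ij}>t/2,\qquad\qquad \theta_{ij}\ge3t/2\ \Longrightarrow\ i\sim j.\tag{2}$$
In particular, all the pairs in (b) are close.

*Validity.* Let $ab|cd$ be a valid split on pairwise close leaves. Each of its pairs satisfies $(1-f)\hat\theta_{ij}\le\theta_{ij}\le(1+f)\hat\theta_{ij}$. The ratio $\theta_{ac}\theta_{bd}/(\theta_{ab}\theta_{cd})$ is the product of $\theta(e)^2$ over the central path. So (a) gives
$$\frac{\hat\theta_{ac}\hat\theta_{bd}}{\hat\theta_{ab}\hat\theta_{cd}}\le\left(\frac{(1-2f)(1+f)}{1-f}\right)^2<1.$$
The same holds with $c,d$ interchanged, so the Four-Point Method selects $ab|cd$. The leaves of a representative split are pairwise close, and hence $R_T\subseteq Q_t\subseteq Q(T)$.

*The exchange rule.* Let $s,s'$ be disjoint non-sibling edi-subtrees with a witness in $Q_t$. Let $v_0,v_1,\dots,v_{m+1}$ be the path from the root of $s$ to the root of $s'$. Some leaves lie outside $s\cup s'$, and $s,s'$ are not siblings, so $m\ge2$. Let $u_0$ and $u_{m+1}$ represent $s$ and $s'$. For $1\le i\le m$, let $u_i$ represent the branch at $v_i$ that avoids the path.

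```
 a, u_0 in s                                    b, u_{m+1} in s'
      v_0 ---- v_1 ---- v_2 -- ... -- v_m ---- v_{m+1}
                |        |             |
               u_1      u_2           u_m
```

Suppose $1\le j-i\le2$. Then $L(u_i,u_j)\le2\,depth(T)+4$, so $\theta_{u_iu_j}\ge5t$ and $u_i\sim u_j$. For any close leaves $a\in s$ and $b\in s'$, the edge $v_iv_{i+1}$ separates $a,u_i$ from $u_j,b$. Cutting the four paths at that edge shows that
$$\theta_{au_j}\,\theta_{u_ib}=\theta_{ab}\,\theta_{u_iu_j}>(t/2)(5t)>(3t/2)^2.$$
By (2), every such pair $a,b$ satisfies
$$a\sim u_j\quad\text{or}\quad u_i\sim b\qquad\text{whenever }1\le j-i\le2.\tag{3}$$

*The antiwitness.* The witness supplies close leaves $a\in s$ and $b\in s'$. We may assume that $a$ is close to both $u_1$ and $u_2$: otherwise (3) gives $u_0\sim b$, and we replace $a$ by $u_0$. Symmetrically, changing only $b$, we may assume that $b$ is close to both $u_{m-1}$ and $u_m$.

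Take the least $i\in\{1,\dots,m-1\}$ such that $b$ is close to both $u_i$ and $u_{i+1}$. Then $a$ is close to both as well. For $i=1$ this is our assumption. For $i>1$ it follows from (3), since $u_{i-1}\not\sim b$ by minimality. So $a,u_i,u_{i+1},b$ are pairwise close, and their valid split $au_i|u_{i+1}b$ is an antiwitness in $Q_t$. □

## 5 Sequence length for WAM under the Neyman 2-state model

We use Hoeffding's inequality [8] in the following form. If $\bar X$ is the average of $k$ independent random variables with values in $[-1,1]$, then for $\eta>0$,
$$\mathbb P\big[\,|\bar X-\mathbb E\bar X|>\eta\,\big]\le2e^{-k\eta^2/2}.\tag{4}$$

**Theorem 2** *Let $k$ sites evolve under the Neyman model on a binary tree $T$ with $n$ leaves, where $0<f\le p(e)\le g<1/2$ for all edges $e$. Then both the sequential and the sparse-high search return $T$, except with probability at most*
$$n^2\exp\left(-\tfrac1{200}\,kf^2(1-2g)^{4\,depth(T)+8}\right).\tag{5}$$
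*In particular, let $f,g$ depend on $n$, with $\limsup g(n)<\gamma<1/2$. If $k$ satisfies (1) with $C=2400(1-2\gamma)^{-8}$, then both searches return $T$ with probability $1-o(1)$.*

**Proof.** Put $\theta(e)=1-2p(e)$ and $\lambda=(1-2g)^{2\,depth(T)+4}$. Conditions (a) and (b) of Theorem 1 hold. At one site, the product of the states at $i$ and $j$ is a product of independent signs, one of mean $\theta(e)$ for each edge $e$ between them. Its mean is therefore $\theta_{ij}$, and its average over the sites is $\hat\theta_{ij}$. Applying (4) with $\eta=f\lambda/10$ to each of the $\binom n2$ pairs shows that (c) fails with probability at most (5).

For the last assertion, note that $1-\sqrt{1-2f}\le2f$. Once $g(n)\le\gamma$, inequality (1) gives $kf^2\lambda^2>600\log n$, and then (5) is less than $1/n$. □

This completes the proof of [6, Theorem 11].

## 6 Extension to the general Markov model

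Now let there be $r$ states, and root $T$ at a vertex or at a point subdividing an edge. At each of $k$ independent, identically distributed sites, a random root state evolves down the rooted tree with a stochastic transition matrix $M(e)$ on each edge. Let $\pi(v)$ be the distribution of the state at $v$. As in [6, Section 7], assume that
$$0<1-2x'\le\det M(e)\le1-2x<1\qquad\text{and}\qquad\pi(v)_\alpha>\epsilon>0\tag{6}$$
for all edges $e$ and vertices $v$ of the rooted tree, and all states $\alpha$.

Let $F_{ij}$ be the $r\times r$ matrix of joint state probabilities at leaves $i,j$, and let $\hat F_{ij}$ be the matrix of observed frequencies. Here WAM uses the distances $-\log\det\hat F_{ij}$, which means that it is run on $\hat\theta_{ij}=\det\hat F_{ij}$. The next result is the sequence length bound for WAM in [6, Theorem 14]. The edge weights and the permanent inequality in its proof come from [13] and [6, Lemma 4].

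**Theorem 3** *Under (6), both searches return $T$, except with probability at most*
$$r^2n^2\exp\left(-\frac{kx^2\epsilon^{2r}(1-2x')^{4\,depth(T)+10}}{800\,r^4}\right).$$
*Hence, if $r$ and $\epsilon$ are fixed and $x'(n)$ is bounded away from $1/2$, there is a constant $C$ such that both succeed with probability $1-o(1)$ when $k>Cx^{-2}(1-2x')^{-4\,depth(T)}\log n$.*

**Proof.** We apply Theorem 1 with $\theta_{ij}=\det F_{ij}$, $f=x/2$ and $\lambda=\epsilon^r(1-2x')^{2\,depth(T)+5}$.

Put $\Pi(v)=\prod_\alpha\pi(v)_\alpha$, and let $z$ be the vertex nearest the root on the path from $i$ to $j$. Then $F_{ij}=A^{\mathsf T}\operatorname{diag}(\pi(z))B$, where $A$ and $B$ are the transition matrices from $z$ to $i$ and to $j$. So $\theta_{ij}$ is $\Pi(z)$ times the product of $\det M(e)$ along the path. This gives (b), allowing one extra edge for a subdividing root.

Give an edge $e$ directed from $v$ to $w$ the weight $\det M(e)\sqrt{\Pi(v)/\Pi(w)}$. A subdivided edge of $T$ receives the product of its two weights. Then multiply the weight of the edge at each leaf $i$ by $\sqrt{\Pi(i)}$. The path products now telescope to $\theta_{ij}$. Moreover,
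$$\Pi(w)=\prod_\beta\sum_\alpha\pi(v)_\alpha M(e)_{\alpha\beta}\ \ge\ \Pi(v)\operatorname{per}M(e)\ \ge\ \Pi(v)\det M(e).$$
So each internal edge has weight at most $\sqrt{1-2x}\le1-2f$, which is (a).

The absolute value of a determinant is at most the product of the $\ell_1$-norms of its rows. Replacing the rows of $F_{ij}$ by those of $\hat F_{ij}$ one at a time therefore gives
$$|\hat\theta_{ij}-\theta_{ij}|\le\sum_{\alpha,\beta}\big|\hat F_{ij}(\alpha,\beta)-F_{ij}(\alpha,\beta)\big|.$$
Thus (c) holds if each of the $r^2\binom n2$ observed frequencies is within $x\lambda/(20r^2)$ of its mean. Inequality (4) gives the stated bound. □

## 7 Summary

The convergence rate of WAM follows from the two halves of the four-point condition. The inequality makes the splits of close quartets valid. The equality gives the exchange rule (3), and through it the antiwitnesses. A stochastic model only has to supply the three hypotheses of Theorem 1, so one argument serves both the Neyman model and the general Markov model. The algorithm is unchanged, and we have not revisited the analysis of its running time in [6].
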